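# How good is the minimal LFR of an affine LPV model? Non-uniqueness and a sharp factor two for the scaled small-gain test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full rank factorization turns a minimal Affine Linear Parameter-Varying (ALPV) model into a canonical Linear Fractional Representation (LFR). In this paper, we compare this LFR with all LFRs which respond in the same way to inputs and scheduling signals. We show that *(i)* the canonical LFR has the least dimension, but need not be the only LFR of that dimension, and we characterize when it is; *(ii)* in the small-gain test with constant block-diagonal scalings, another LFR can certify a larger parameter range, but never more than twice as large; *(iii)* the factor two is optimal if and only if there are at least four scheduling variables. The proof of *(iii)* also improves the known upper bounds on the universal commuting dilation constants for pairs and triples.

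## I. INTRODUCTION

Robust control tools are usually applied to an ALPV model after it has been rewritten as an LFR. This rewriting is not unique, and the guarantees one obtains may depend on it. Alkhoury, Petreczky and Mercère [1] singled out a canonical choice, obtained by Matrix Full Rank (MR) factorization. They proved that equivalent minimal ALPV models give isomorphic minimal LFRs, and conjectured that non-minimal models bring no advantage for control.

Their comparison concerns LFRs without direct feedthrough in the scheduling loop. However, scheduling variables commute with each other, whereas general uncertainty operators do not. A feedthrough term can therefore cancel for every scheduling signal and still affect a robustness test. No experiment on the plant can distinguish such an LFR from the canonical one. This raises the question of whether the canonical LFR is the best representation of the plant and, if not, how much is lost by using it.

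We answer this question for the small-gain test with constant block-diagonal scalings. The canonical LFR can be beaten, even by an LFR of the same dimension. It can also be beaten by a larger LFR when the smallest LFR is unique. Yet the certified parameter range improves by a factor of at most two, whatever the dimensions are. This factor is approached by models with four states and four scheduling variables. With three or fewer scheduling variables the optimal factor is strictly smaller. For two and three variables we bound it, but do not determine it.

**Related work.** We use the setting of [1], which rests on the realization theories of [2], [3] and was extended to functionally affine models in [4]. It is classical that realization theory behaves badly in several commuting variables [5], and that enlarged representations can improve multiplier tests [6]. Matrix cube theorems [7] compare a tractable test with the exact condition, with factors that grow with the problem data. Here we compare LFRs with each other under one test. To our knowledge, the uniqueness criterion and the sharp factor are new.

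Theorem 2 below assembles known ideas: scalings are exact for noncommuting uncertainty [8], and contractive realizations are governed by commuting contractions [9], [10]. The bound two then follows from Parrott's nilpotent tuples [11]. The main work is to decide when this bound is sharp. Anticommuting matrices were used as extremal examples for *normal* dilations in [12], and more general twisted commutation relations in [13]. We need an inequality for non-normal anticommuting operators (Lemma 2). For the normal dilation constants $\mathsf C_n$ of [13], the best upper bounds we know are $\mathsf C_2\le\pi/2$ and $\mathsf C_3\le2.0243$ [14], [15]. We obtain $\mathsf C_2\le(\sqrt{17}-1)/2<\pi/2$ and $\mathsf C_3<2$.

**Outline of the paper.** Section II gives the definitions, an example and the problem formulation. Section III states the results, and Section IV concludes. All proofs are in the Appendix.

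## II. THE FORMAL SETUP: ALPV MODELS AND THEIR LFRs

### A. Affine LPV systems

An ALPV model $\Sigma$ with $n$ scheduling variables is a system

$$\begin{bmatrix}x(t+1)\\ y(t)\end{bmatrix}=S(p(t))\begin{bmatrix}x(t)\\ u(t)\end{bmatrix},\qquad S(p)=\begin{bmatrix}A(p)&B(p)\\ C(p)&D(p)\end{bmatrix}=S_0+\sum_{i=1}^n p_iS_i,$$

with real matrices and $x(0)=0$. The dimensions of $x,u,y$ are $n_x,n_u,n_y$. The model is *minimal* if no ALPV model with the same input-output map has fewer states. By [2], this holds if and only if the ranges of the products $A(p^k)\cdots A(p^1)B(p^0)$ span $\mathbb R^{n_x}$ and the products $C(p^0)A(p^1)\cdots A(p^k)$ have trivial common kernel ($k\ge0$). Since $S$ is affine, the points $p^j$ may be restricted to any neighborhood of $0$. Every ALPV model is equivalent to a minimal one.

### B. LFRs which represent an ALPV model

An LFR $\mathcal N$ is a system

$$\begin{bmatrix}x^+\\ y\end{bmatrix}=E\begin{bmatrix}x\\ u\end{bmatrix}+Hw,\qquad z=G\begin{bmatrix}x\\ u\end{bmatrix}+Fw,\qquad w=\Delta(p)z,\tag{1}$$

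with real matrices, where $x^+$ is the next state and $\Delta(p)=\operatorname{diag}(p_1I_{r_1},\dots,p_nI_{r_n})$. We write $H_i,G_i,F_{ij}$ for the corresponding blocks. The *dimension* of $\mathcal N$ is $\dim x+\sum_i r_i$. Two LFRs are *isomorphic* if they differ by changes of basis in $x$ and in each block of $\Delta$. For small $p$, eliminating $w$ and $z$ gives the system matrix

$$S_{\mathcal N}(p)=E+H\Delta(p)(I-F\Delta(p))^{-1}G .$$

**Definition 1.** An LFR $\mathcal N$ *represents* $\Sigma$ if both give the same output from the zero state, for all inputs and all scheduling signals with values in some neighborhood of $0$. Their state dimensions may differ.

**Definition 2 ([1]).** The *MR-LFR* $\mathcal M$ of $\Sigma$ has $E=S_0$, $F=0$ and $H_iG_i=S_i$ with $r_i=\operatorname{rank}S_i$. It is unique up to isomorphism.

### C. The scaled small-gain test

**Definition 3.** Let $\gamma,g>0$. The LFR $\mathcal N$ *passes the test at* $(\gamma,g)$ if there are $P\succ0$ and $Q=\operatorname{diag}(Q_1,\dots,Q_n)\succ0$ such that the first two equations of (1) imply

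$$\|x^+\|_P^2+g^{-2}\|y\|^2+\gamma^2\|z\|_Q^2<\|x\|_P^2+\|u\|^2+\|w\|_Q^2$$

for all $(x,u,w)\neq0$, where $\|x\|_P^2=x^\top Px$. The *margin* $\gamma_g(\mathcal N)$ is the supremum of such $\gamma$, or $0$ if there is none. The *stability margin* is $\gamma_\infty(\mathcal N)=\sup_g\gamma_g(\mathcal N)$.

Passing the test certifies stability and an $\ell_2$-gain of at most $g$ whenever $|p_i(t)|\le\gamma$ for all $i$ and $t$.

### D. Motivating example

**Example 1.** Consider $x^+=(0.9I+Z(p))u$, $y=x$, with

$$Z(p)=\frac1{\sqrt2}\begin{bmatrix}0&0&0&0\\ p_1&0&0&0\\ p_2&0&0&0\\ 0&-p_2&p_1&0\end{bmatrix}.$$

Since $Z(p)^2=0$, we have $Z(p)=Z(p)(I+\tau Z(p))^{-1}$ for every $\tau$. We may therefore close a loop with gain $\tau$ around $Z$ without changing the plant or the dimension of the LFR. The proof of Theorem 4 shows that the MR-LFR, which has $\tau=0$, satisfies $\gamma_1<0.142$, while $\tau=0.9/0.19$ gives $\gamma_1\ge0.19$.

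### E. Problem formulation

The example leads to three questions.

1. Does the MR-LFR have the least dimension among all representations, and when is it the only one which does?
2. Which margins can be certified by some representation?
3. By what factor can these margins exceed that of the MR-LFR?

## III. COMPARISON OF LFRs: MINIMALITY, UNIQUENESS AND MARGINS

Throughout, $\Sigma$ is a minimal ALPV model and $\mathcal M$ is its MR-LFR. We write $S_i^\dagger$ for the Moore–Penrose inverse.

**Theorem 1 (Minimality and uniqueness).**

1. Every representation of $\Sigma$ has at least $n_x$ states and satisfies $r_i\ge\operatorname{rank}S_i$ for all $i$.
2. There is a representation of dimension $\dim\mathcal M$ which is not isomorphic to $\mathcal M$ if and only if, for some distinct $i,j\in\{1,\dots,n\}$, there are nonzero vectors
$$\xi\in\operatorname{Im}S_i\cap\operatorname{Im}S_j,\qquad \eta\in\operatorname{Im}S_i^\top\cap\operatorname{Im}S_j^\top$$
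with $\eta^\top S_i^\dagger\xi=\eta^\top S_j^\dagger\xi=0$.

The condition holds whenever two of $S_1,\dots,S_n$ are invertible and of size at least three. Non-uniqueness is therefore generic when $n\ge2$, $n_u=n_y$ and $n_x+n_u\ge3$. This is consistent with [1], since the additional LFRs differ from $\mathcal M$ on noncommuting uncertainties.

For an affine matrix function $L(\zeta)=L_0+\sum_i\zeta_iL_i$, put $L(X)=L_0\otimes I+\sum_iL_i\otimes X_i$. Let $\|L\|_{\rm nc}$ be the supremum of $\|L(X)\|$ over all $n$-tuples of contractions on a complex Hilbert space, and let $\|L\|_{\rm c}$ be the supremum over commuting tuples. Given $\gamma,g,P$, define

$$\hat S(\zeta)=\operatorname{diag}(P^{1/2},g^{-1}I)\,S(\gamma\zeta)\operatorname{diag}(P^{-1/2},I).$$

**Theorem 2 (Certifiable margins).**

1. $\mathcal M$ passes the test at $(\gamma,g)$ $\iff$ $\|\hat S\|_{\rm nc}<1$ for some $P\succ0$.
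2. Some representation of $\Sigma$ passes the test at $(\gamma,g)$ $\iff$ $\|\hat S\|_{\rm c}<1$ for some $P\succ0$.

Let $c_n$ be the least constant such that

$$\gamma_g(\mathcal N)\le c_n\,\gamma_g(\mathcal M)$$

for every minimal $\Sigma$ with $n$ scheduling variables, every representation $\mathcal N$ of $\Sigma$, and every $g\in(0,\infty]$. The following is our main result.

**Theorem 3 (The factor two).** We have $c_n=2$ for all $n\ge4$. Moreover,

$$c_1=1,\qquad \sqrt2\le c_2\le\frac{\sqrt{17}-1}{2},\qquad \frac{1+\sqrt5}{2}\le c_3<2 .$$

The loss can occur in two different ways.

**Theorem 4 (Better LFRs).** Let $0<a<1$.

1. There is a minimal $\Sigma$ with $n=n_x=4$ for which $\mathcal M$ is the only representation of least dimension up to isomorphism, $\gamma_\infty(\mathcal M)=1$, and $\sup_{\mathcal N}\gamma_\infty(\mathcal N)\ge1+a$, the supremum being over all representations.
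2. For every $n\ge2$, there are a minimal $\Sigma$ and a representation $\mathcal N$ with $\dim\mathcal N=\dim\mathcal M$ and
$$\gamma_1(\mathcal N)\ge(1+a)\cos\!\Big(\frac{\pi}{n+2}\Big)\,\gamma_1(\mathcal M)>0 .$$

Thus, if the conjecture of [1] is read as a comparison of all LFRs of the same plant, it fails already for stability analysis. For the test of Definition 3 it holds up to a factor two, and this extends to closed loops.

**Corollary 1 (Control).** Let a strictly proper LTI controller $K$ connect some outputs of $\Sigma$ to some of its inputs, and let $\mathcal N\star K$ denote the closed-loop LFR. Then $\gamma_g(\mathcal N\star K)\le c_n\gamma_g(\mathcal M\star K)$ for every representation $\mathcal N$ and every $g\in(0,\infty]$.

In other words, such a controller, designed with any LFR of the plant, is certified by the MR-LFR on at least half the parameter range, with the same gain bound.

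**Remark 1 (Dilation constants).** The proof identifies $c_n$ with the constant $\kappa_n$ in (3) below. By the Effros–Winkler separation theorem [16], this is the least $c$ such that every $n$-tuple of contractive matrices is a compression of commuting operators of norm at most $c$. Requiring these operators to be normal gives the constant $\mathsf C_n$ of [13]. Lemma 3 proves the bounds on $\mathsf C_2$ and $\mathsf C_3$ stated in the introduction.

## IV. CONCLUSION

The MR-LFR of a minimal ALPV model is always a smallest representation, but in general it is neither the only smallest one nor the least conservative one. For the test of Definition 3 it loses at most a factor two, and this is sharp exactly from four scheduling variables on. The exact values of $c_2$ and $c_3$ remain open. Our bounds do not cover D-G scalings, full-block multipliers or dynamic multipliers.

## APPENDIX: PROOFS

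### A. Minimality and uniqueness

Let $A_{\mathcal N},B_{\mathcal N},C_{\mathcal N},D_{\mathcal N}$ be the blocks of $S_{\mathcal N}$. With all $p^j$ near $0$, let $\mathcal R$ be the span of the ranges of the products $A_{\mathcal N}(p^k)\cdots A_{\mathcal N}(p^1)B_{\mathcal N}(p^0)$. Let $\mathcal O$ be the subspace of $\mathcal R$ annihilated by all products $C_{\mathcal N}(p^0)A_{\mathcal N}(p^1)\cdots A_{\mathcal N}(p^k)$.

**Lemma 1.** If $\mathcal N$ represents $\Sigma$, then the system matrix induced by $S_{\mathcal N}(p)$ on $\mathcal R/\mathcal O$ equals $S(p)$ in a suitable basis.

*Proof.* Denote the induced matrices by bars. Equality of impulse responses gives $\bar D=D$ and $\bar C\bar A\cdots\bar A\bar B=CA\cdots AB$, with an independent argument in each factor. Both systems have the spanning and kernel properties of Section II-A. Hence a linear combination of vectors $A\cdots ABu$ vanishes exactly when the same combination of vectors $\bar A\cdots\bar A\bar Bu$ does. This defines a linear bijection which intertwines the two systems. ∎

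*Proof of Theorem 1.* **1)** By Lemma 1, $\dim\mathcal R/\mathcal O=n_x$, and $S_i$ is induced by the first-order coefficient $H_iG_i$ of $S_{\mathcal N}$. This gives both inequalities.

**2)** Suppose $\dim\mathcal N=\dim\mathcal M$. Then all these inequalities are equalities, so after an isomorphism $S_{\mathcal N}=S$ and $E,H,G$ are those of $\mathcal M$. We must therefore decide whether some $F\ne0$ satisfies

$$H\Delta(p)\,(F\Delta(p))^kG=0\qquad\text{for all }p\text{ and all }k\ge1 .$$

Recall that $H_i$ is injective, $G_i$ is surjective and $G_iS_i^\dagger H_i=I$.

Let $F\neq0$ be a solution. The case $k=1$ gives $F_{ii}=0$ and

$$N_{ij}:=H_iF_{ij}G_j=-H_jF_{ji}G_i .$$

The coefficient of $p_i^2p_j$ for $k=2$ gives $F_{ij}F_{ji}=0$ for all $i\ne j$. Using the two expressions for $N_{ij}$, we obtain $N_{ij}S_j^\dagger N_{ij}=N_{ij}S_i^\dagger N_{ij}=0$. Some $N_{ij}$ is nonzero. Take for $\xi$ one of its nonzero columns and for $\eta^\top$ one of its nonzero rows.

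Conversely, write $\xi=H_i\xi_i=H_j\xi_j$ and $\eta^\top=\eta_i^\top G_i=\eta_j^\top G_j$. The hypothesis says that $\eta_i^\top\xi_i=\eta_j^\top\xi_j=0$. Set $F_{ij}=\xi_i\eta_j^\top$, $F_{ji}=-\xi_j\eta_i^\top$, and let all other blocks vanish. Then $F\neq0$, $F\Delta F=0$ and $H\Delta F\Delta G=0$. ∎

### B. Proof of Theorem 2

The test says that $\|U\|<1$, where

$$U=\begin{bmatrix}\hat E&\hat H\\ \hat G&\hat F\end{bmatrix}=\operatorname{diag}(P^{1/2},g^{-1}I,\gamma Q^{1/2})\begin{bmatrix}E&H\\ G&F\end{bmatrix}\operatorname{diag}(P^{-1/2},I,Q^{-1/2}).$$

**Necessity in both parts.** Close the loop of $U\otimes I$ with $\operatorname{diag}(I_{r_i}\otimes X_i)$, where the $X_i$ are contractions. Since $\|w\|\le\|z\|$, the resulting operator has norm at most $\|U\|$. For $\mathcal M$ this operator is $\hat S(X)$, which proves necessity in 1).

For a general $\mathcal N$ and commuting $X_i$, the operator is obtained by substituting $X$ in the Taylor series of the scaled function $S_{\mathcal N}(\gamma\zeta)$. Compress the state to the $P$-orthogonal complement of $\mathcal O$ in $\mathcal R$. By Lemma 1, the compressed series is $\hat S(\zeta)$, formed with the inner product which this complement induces on $\mathbb R^{n_x}$. Hence $\|\hat S\|_{\rm c}\le\|U\|<1$.

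**Sufficiency in 1).** Form $\hat H,\hat G$ for $\mathcal M$ with $Q=I$, and put

$$\Lambda=\begin{bmatrix}I&\hat S_0\\ \hat S_0^\top&I\end{bmatrix},\qquad h_i=\begin{bmatrix}\hat H_i\\0\end{bmatrix},\qquad k_i=\begin{bmatrix}0\\ \hat G_i^\top\end{bmatrix}.$$

The hypothesis gives, for all contractions $X_i$,

$$\Lambda\otimes I+2\operatorname{Re}\sum_ih_ik_i^\top\otimes X_i\succ0 .\tag{2}$$

By a Schur complement, $\mathcal M$ passes the test with $P,Q$ if and only if

$$\Phi(Q):=\sum_i\big(h_iQ_i^{-1}h_i^\top+k_iQ_ik_i^\top\big)\prec\Lambda .$$

Suppose no $Q$ does this. As $\Phi$ is convex in the semidefinite order, separation yields $\rho\succeq0$ of trace one with $\operatorname{tr}\rho\Lambda\le\operatorname{tr}\rho\Phi(Q)$ for all $Q$.

For matrices $Y_1,Y_2$ with equally many columns, the Frobenius and trace norms satisfy

$$\inf_{Q\succ0}\big(\|Y_1Q^{-1/2}\|_F^2+\|Y_2Q^{1/2}\|_F^2\big)\le2\|Y_1Y_2^\top\|_1 .$$

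Indeed, if both are injective, choose $Q\succ0$ with $QY_2^\top Y_2Q=Y_1^\top Y_1$. Then $Y_1Q^{-1/2}$ and $Y_2Q^{1/2}$ have the same Gram matrix, whose trace is $\|Y_1Y_2^\top\|_1$. In general, append the rows of $\delta I$ to both matrices and let $\delta\to0$. It follows that

$$\operatorname{tr}\rho\Lambda\le2\sum_i\|\rho^{1/2}h_ik_i^\top\rho^{1/2}\|_1 .$$

The unit vector $\psi=\operatorname{vec}\rho^{1/2}$ satisfies $\langle\psi,(Y\otimes X)\psi\rangle=\operatorname{tr}(\rho^{1/2}Y\rho^{1/2}X^\top)$. By polar decomposition, there are orthogonal $X_i$ for which this number, with $Y=h_ik_i^\top$, equals $-\|\rho^{1/2}h_ik_i^\top\rho^{1/2}\|_1$. This contradicts (2).

**Sufficiency in 2).** We use the following case of [10, Theorem 3.4]: *a matrix polynomial $L$ with $\|L\|_{\rm c}<1$ can be written as $E+H\Delta(\zeta)(I-F\Delta(\zeta))^{-1}G$, with finite block sizes and a complex matrix $\left[\begin{smallmatrix}E&H\\G&F\end{smallmatrix}\right]$ of norm at most one.*

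Apply this to $L(\zeta)=r^{-1}\hat S(\zeta/r)$ with $r<1$ close to $1$, and multiply the resulting matrix by $r$. This gives a realization of $\hat S$ of norm less than one. Identify each $\mathbb C^{r_i}$ with $\mathbb R^{2r_i}$, restrict the external input to real vectors, and take the real part of the external output. The realization becomes real and its norm does not increase. Undoing the scaling, with $Q=I$, gives an LFR with $S_{\mathcal N}=S$ which passes the test. ∎

### C. Reduction to a dilation constant

Call a tuple $Z=(Z_1,\dots,Z_n)$ of square complex matrices *admissible* if $\operatorname{Re}\sum_iZ_i\otimes T_i\preceq I$ for all commuting contractions $T_i$. Define

$$\kappa_n=\sup\ \operatorname{Re}\Big\langle\psi,\sum_i(Z_i\otimes X_i)\psi\Big\rangle,\tag{3}$$

over admissible $Z$, arbitrary contractions $X_i$ and unit vectors $\psi$. Define $\mathsf C_n$ in the same way, requiring only that $\operatorname{Re}\sum_i\zeta_iZ_i\preceq I$ for scalars $|\zeta_i|=1$. Clearly $1\le\kappa_n\le\mathsf C_n$ and $\kappa_n\le\kappa_{n+1}$.

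The operators $T_i=\left[\begin{smallmatrix}0&0\\X_i&0\end{smallmatrix}\right]$ commute, and their compressions to the vectors $(h,h)$ are $X_i/2$. Hence

$$\kappa_n\le2 .\tag{4}$$

**Proposition 1.** $c_n=\kappa_n$.

*Proof.* Suppose a representation passes the test at $(\gamma,g)$. By Theorem 2, $\|\hat S\|_{\rm c}<r<1$ for some $P$ and $r$. Put

$$\Lambda_r=\begin{bmatrix}rI&\hat S_0\\ \hat S_0^\top&rI\end{bmatrix}\succ0,\qquad Z_i=-2\Lambda_r^{-1/2}\begin{bmatrix}0&\hat S_i\\0&0\end{bmatrix}\Lambda_r^{-1/2}.$$

Then $\|\hat S(X)\|\le r$ if and only if $\operatorname{Re}\sum_iZ_i\otimes X_i\preceq I$. Thus $Z$ is admissible, and $\|\hat S(X/\kappa_n)\|\le r$ for all contractions $X_i$. By Theorem 2, $\mathcal M$ passes the test at $(\gamma/\kappa_n,g)$. So $c_n\le\kappa_n$.

For the converse, consider models

$$x^+=B(p)u,\qquad y=x,\tag{5}$$

which are minimal if $B(0)$ is invertible. For $g=1$, the only nonzero blocks of $\hat S$ are $P^{1/2}B(\gamma\zeta)$ and $P^{-1/2}$. The two conditions in Theorem 2 therefore reduce to $\|B(\gamma\,\cdot)\|_{\rm nc}<1$ and $\|B(\gamma\,\cdot)\|_{\rm c}<1$.

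Let an admissible $Z$ give a value $\theta>0$ in (3). We may assume that $Z$ is real, because $Z\oplus\bar Z$ is admissible and unitarily equivalent to a real tuple. Take $B(p)=(1-\varepsilon)I+\varepsilon\sum_ip_iZ_i$. For fixed $\gamma<1$ and small $\varepsilon>0$,

$$\|B(\gamma\,\cdot)\|_{\rm c}^2\le1-2\varepsilon(1-\gamma)+O(\varepsilon^2)<1,$$

so some representation has $\gamma_1\ge\gamma$. On the other hand, $\|B(\gamma'\cdot)\|_{\rm nc}\ge1-\varepsilon+\varepsilon\gamma'\theta$ for every $\gamma'>0$, so $\gamma_1(\mathcal M)\le1/\theta$. Hence $c_n\ge\gamma\theta$. Let $\gamma\to1$ and $\theta\to\kappa_n$. ∎

*Proof of Corollary 1.* Let $K$ have $n_K$ states. Since $K$ is strictly proper, $\Sigma\star K$ is an ALPV model, and $\mathcal M\star K$ has the same system matrix and has $F=0$. These are the only properties of $\mathcal M$ used in part 1) of Theorem 2. By Lemma 1, $\mathcal N\star K$ induces $\Sigma\star K$ on $(\mathcal R\oplus\mathbb R^{n_K})/(\mathcal O\oplus0)$, which is all that necessity in part 2) uses. Hence the first paragraph of the proof of Proposition 1 applies to the closed loops. ∎

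### D. Four scheduling variables

**Lemma 2.** If $R_1,\dots,R_4$ are contractions with $R_iR_j=-R_jR_i$ for $i\ne j$, then $\operatorname{Re}\sum_iR_i\preceq2I$.

*Proof.* Fix a vector $\psi$. Put $v_i=R_i\psi$, $v_{ij}=R_iR_j\psi$ and $v_{ijk}=R_iR_jR_k\psi$ for distinct indices, and let these vectors be zero when an index is repeated. They are antisymmetric in their indices. Define

$$s=\sum_iv_i,\qquad s_i=\sum_jv_{ij},\qquad s_{ij}=\sum_kv_{ijk},$$

$$x_i=v_i-\tfrac14s,\qquad x_{ij}=v_{ij}-\tfrac14(s_i-s_j).$$

Then $\sum_ix_i=\sum_is_i=0$, and the arrays $x_{ij}$, $s_{ij}$ are antisymmetric with zero row sums. Let

$$\alpha=\sum_i\|x_i\|^2,\qquad\beta=\sum_i\operatorname{Re}\langle x_i,s_i\rangle,\qquad\sigma=\sum_i\|s_i\|^2 .$$

The contraction $R_i$ maps $3\psi-\sum_{j\ne i}v_j=3(\psi-\frac14s)+x_i$ to $3v_i-s_i=\frac34s+3x_i-s_i$. Comparing squared norms and summing over $i$ gives

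$$36\|\psi\|^2-18\operatorname{Re}\langle\psi,s\rangle\ge8\alpha-6\beta+\sigma .\tag{6}$$

It remains to show that the right-hand side is nonnegative.

For $i\ne j$, put $\tilde x_{ij}=x_j+\frac13x_i$ and $\tilde s_{ij}=s_j+\frac13s_i$. We have

$$\tilde x_{ij}=v_j-\tfrac13\sum_{k\ne i}v_k,\qquad x_{ij}+\tfrac34\tilde s_{ij}=\sum_{k\ne i}v_{jk},$$

and therefore

$$R_i\tilde x_{ij}=x_{ij}-\tfrac14\tilde s_{ij},\qquad R_i\big(x_{ij}+\tfrac34\tilde s_{ij}\big)=s_{ij}.$$

Use the inner product obtained by summing over ordered pairs $i\ne j$. The arrays $\tilde x,\tilde s$ are orthogonal to every antisymmetric array with zero row sums. Their squared norms are $\frac83\alpha$ and $\frac83\sigma$, and their inner product has real part $\frac83\beta$. Put $\omega=\sum_{i\ne j}\|x_{ij}\|^2$.

Applying $R_i$ to $\tilde x_{ij}$ gives

$$\tfrac83\alpha\ge\omega+\tfrac83\cdot\tfrac1{16}\sigma .$$

Applying it to $2\tilde x_{ij}-\frac34\tilde s_{ij}-x_{ij}$, whose image is $2x_{ij}-s_{ij}-\frac12\tilde s_{ij}$, gives

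$$\tfrac83\big(4\alpha-3\beta+\tfrac9{16}\sigma\big)+\omega\ge\tfrac83\cdot\tfrac14\sigma .$$

Adding these yields $5\alpha-3\beta+\frac14\sigma\ge0$. Consequently,

$$8\alpha-6\beta+\sigma=\big(5\alpha-3\beta+\tfrac14\sigma\big)+3\sum_i\big\|x_i-\tfrac12s_i\big\|^2\ge0,$$

and (6) gives $\operatorname{Re}\langle\psi,s\rangle\le2\|\psi\|^2$. ∎

*Proof of Theorem 4.* **1)** Let $J_1=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $J_2=\left[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right]$. The matrices

$$\Gamma_1=J_1\otimes I_2,\quad\Gamma_2=J_2\otimes I_2,\quad\Gamma_3=J_1J_2\otimes J_1,\quad\Gamma_4=J_1J_2\otimes J_2$$

are orthogonal and anticommute pairwise. Take

$$x^+=\Big(aI+\frac{1-a}4\sum_ip_i\Gamma_i\Big)x+u,\qquad y=(p_1x,\dots,p_4x).$$

This model is minimal. The form of $y$ forces $\operatorname{Im}S_i\cap\operatorname{Im}S_j=0$ for distinct $i,j\ge1$, so Theorem 1 gives uniqueness.

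Taking $P=tI$ with $t$ small, and then $g$ large, makes all blocks of $\hat S$ other than $A(\gamma\zeta)$ arbitrarily small. For $\gamma<1$ we have $\|A(\gamma\,\cdot)\|_{\rm nc}\le a+(1-a)\gamma<1$. For $\gamma\ge1$ and $X_i=\Gamma_i/\gamma$, the matrix $A(\gamma X)$ fixes $\operatorname{vec}I$, so no $P$ makes it a strict contraction. Hence $\gamma_\infty(\mathcal M)=1$.

Now let the $T_i$ be commuting contractions. Lemma 2, applied to $\zeta\,\Gamma_i\otimes T_i$ with $|\zeta|=1$, shows that $Y=\frac14\sum_i\Gamma_i\otimes T_i$ has numerical radius at most $\frac12$. By Ando's theorem [17], every such operator can be written as $Y=V_2^*V_1$ with $V_1^*V_1+V_2^*V_2=I$. Thus $aI+bY$ is a compression of $\left[\begin{smallmatrix}a&0\\b&a\end{smallmatrix}\right]\otimes I$, whose norm is less than one when $0\le b<1-a^2$. Taking $b=(1-a)\gamma$ gives $\|A(\gamma\,\cdot)\|_{\rm c}<1$ for every $\gamma<1+a$. Theorem 2 provides the required representations.

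**2)** Let $e_J$, $J\subseteq\{1,\dots,n\}$, be the standard basis of the exterior algebra of $\mathbb R^n$. Let $X_i$ be exterior multiplication by the $i$th basis vector, which is a contraction. Define $G_i$, with values in $\operatorname{span}\{e_J:i\notin J\}$, and $H_i$ on that span, by

$$G_ie_J=(n-|J|)^{-1/2}e_J,\qquad H_ie_J=(|J|+1)^{-1/2}X_ie_J\qquad(i\notin J),$$

and $G_ie_J=0$ for $i\in J$. The factorizations $Z_i=H_iG_i$ have full rank, and $\|H\|,\|G\|\le1$. Moreover, $Z(p)=H\Delta(p)G$ satisfies $Z(p)^2=0$.

Consider (5) with $B(p)=aI+Z(p)$. Let $\mathcal N$ be the LFR

$$x^+=au+Hw,\qquad y=x,\qquad z=Gu-\tau GHw,\qquad\tau=\frac a{1-a^2}.$$

It has dimension $\dim\mathcal M$, and it represents the model because $Z(I+\tau Z)^{-1}=Z$. For $\gamma=t(1-a^2)$ with $0<t<1$, and $Q=\gamma^{-1}I$, the scaled map from $(u,w)$ to $(x^+,z)$ is

$$\begin{bmatrix}I&0\\0&\sqrt t\,G\end{bmatrix}\begin{bmatrix}aI&\sqrt{1-a^2}\,I\\ \sqrt{1-a^2}\,I&-aI\end{bmatrix}\begin{bmatrix}I&0\\0&\sqrt t\,H\end{bmatrix}.$$

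The middle factor is orthogonal. A nonzero vector is strictly shortened by the right factor if $w\ne0$, and otherwise by the left factor. So the test holds with $g=1$ and $P=(1+\varepsilon)I$ for small $\varepsilon$. Hence $\gamma_1(\mathcal N)\ge1-a^2$.

Finally, let $\psi_k=\binom nk^{-1/2}\sum_{|J|=k}e_J\otimes e_J$. The operator $\sum_iZ_i\otimes X_i$ maps $\psi_k$ to $\psi_{k+1}$ for $k<n$, and $\psi_n$ to $0$. The real part of this shift has largest eigenvalue $\cos\frac\pi{n+2}$. Thus $\|B(\gamma\,\cdot)\|_{\rm nc}\ge a+\gamma\cos\frac{\pi}{n+2}$, and

$$0<\gamma_1(\mathcal M)\le\frac{1-a}{\cos\frac\pi{n+2}} .\qquad∎$$

### E. At most three scheduling variables

**Lemma 3.** $\mathsf C_n\le(\sqrt{8n+1}-1)/2$ for all $n$, and $\mathsf C_3<2$.

*Proof.* Let $\operatorname{Re}\sum_i\zeta_iZ_i\preceq I$ whenever $|\zeta_i|=1$. Each contraction is the upper left corner of a $2\times2$ unitary operator matrix, so in (3) we may use unitaries $U_i$.

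Let $d$ range over the directions $\pm e_i$ of $\mathbb Z^n$. Put $Z_{e_i}=Z_i\otimes I$, $U_{e_i}=I\otimes U_i$, $Z_{-d}=Z_d^*$ and $U_{-d}=U_d^*$. Every $Z_d$ commutes with every $U_{d'}$. We must bound

$$\theta=\tfrac12\sum_d\langle\psi,Z_dU_d\psi\rangle .$$

On vector-valued $\ell_2(\mathbb Z^n)$, define $(\mathcal H\varphi)(v)=\frac12\sum_dZ_d\varphi(v+d)$. This operator is self-adjoint with symbol $\operatorname{Re}\sum_i\zeta_iZ_i$. The hypothesis, applied to $\zeta$ and $-\zeta$, gives $\|\mathcal H\|\le1$.

**Step 1: a sequence of trees.** Let $\Omega_0=\{0\}$, and let $\Omega_{j+1}$ consist of the points of $2\Omega_j$ and all their lattice neighbors. The graph induced by the lattice on $\Omega_{j+1}$ is obtained from that on $\Omega_j$ by subdividing every edge and attaching leaves. By induction, it is a tree.

Let $\lambda_j$ be the largest adjacency eigenvalue of $\Omega_j$, and let $f_j$ be its positive unit eigenvector, extended by zero. On $2\Omega_j$, the square of the adjacency matrix of $\Omega_{j+1}$ equals $2nI$ plus the adjacency matrix of $\Omega_j$. Since the graph is bipartite,

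$$\lambda_{j+1}^2=2n+\lambda_j,\qquad f_{j+1}(2v)=f_j(v)/\sqrt2 .$$

In particular, $\lambda_j\to\lambda=(1+\sqrt{8n+1})/2$. Symmetry under signed permutations of the coordinates gives $\sum_vf_j(v)f_j(v+d)=\lambda_j/(2n)$ for every $d$.

As $\Omega_j$ induces a tree, there are products $W(v)$ of the $U_d$ with $W(0)=I$ and $W(v+d)=W(v)U_d$ whenever $v,v+d\in\Omega_j$. The unit vector $\varphi(v)=f_j(v)W(v)\psi$ satisfies

$$\frac{\lambda_j\theta}{2n}=\langle\varphi,\mathcal H\varphi\rangle\le1 .\tag{7}$$

Hence $\theta\le2n/\lambda=\lambda-1$, which is the first claim.

**Step 2: near equality forces anticommutation.** Let $n=3$, so that $\lambda=3$, and suppose $\mathsf C_3=2$. Choose data $(Z,U,\psi)$ depending on $j$ with $\theta\to2$, and form $\varphi$ on $\Omega_j$. Write $\approx$ when the norm of a difference tends to zero as $j\to\infty$. The $Z_d$ are uniformly bounded. From (7) and $0\preceq I-\mathcal H\preceq2I$, we get $\varphi\approx\mathcal H\varphi$.

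Fix perpendicular directions $d,d'$. Consider the vertices $v\in\Omega_{j-1}$ whose coordinate along the remaining axis is odd. For $j\ge2$ they carry one sixth of the mass of $f_{j-1}^2$, so $\sum_vf_j(2v)^2=\frac1{12}$.

Vertices of $\Omega_{j-1}$ have at most one odd coordinate. Therefore $v+d$, $v+d'$ and $v+d+d'$ lie outside $\Omega_{j-1}$. It follows that $2v+d$ and $2v+d'$ are leaves of $\Omega_j$, where $f_j$ takes the value $f_j(2v)/\lambda_j$. They are also the only neighbors in $\Omega_j$ of the point $2v+d+d'\notin\Omega_j$. The values of $\varphi-\mathcal H\varphi$ at $2v+d$ and at $2v+d+d'$ are thus $f_j(2v)W(2v)$ applied to

$$\frac1{\lambda_j}U_d\psi-\frac12Z_{-d}\psi\qquad\text{and}\qquad-\frac1{2\lambda_j}\big(Z_{-d'}U_d+Z_{-d}U_{d'}\big)\psi,$$

respectively. Summing squared norms over $v$ shows that both vectors tend to zero. With $V_d=\frac32Z_{-d}$, we obtain

$$V_d\psi\approx U_d\psi,\qquad(U_dU_{d'}+U_{d'}U_d)\psi\approx0 .$$

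**Step 3: contradiction.** Since the $V_d$ commute with the $U_{d'}$, every fixed word $w$ satisfies $w(V)\psi\approx w^{\rm rev}(U)\psi$, where $w^{\rm rev}$ is the reversed word. Hence $q(V)\psi\approx0$ for the relations

$$q=V_dV_{-d}-I,\qquad q=V_dV_{d'}+V_{d'}V_d\quad(d\perp d').$$

The same holds for every fixed element of the two-sided ideal which they generate, because

$$w_1(V)q(V)w_2(V)\psi\approx w_2^{\rm rev}(U)\,w_1(V)q(V)\psi .$$

Put $h_k=\zeta_kV_{e_k}+\bar\zeta_kV_{-e_k}$ and $h=h_1+h_2+h_3$, where $|\zeta_k|=1$. The hypothesis on $Z$ gives $\|h\|\le3$. Modulo the ideal, the $h_k$ anticommute, so $h^2=\sum_kh_k^2$ with commuting summands, and the mean of $h_k^{2l}$ over $\zeta_k$ is $\binom{2l}{l}$. The mean of $h^{2m}$ over the torus is therefore congruent to the scalar

$$\mu_m=\frac1{(2\pi)^3}\int_{[0,2\pi]^3}\Big(\sum_{k=1}^34\cos^2t_k\Big)^m\,dt .$$

Applying this to $\psi$ and letting $j\to\infty$ gives $\mu_m\le9^m$ for every $m$. This is impossible, since $\mu_m^{1/m}\to12$. ∎

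*Proof of Theorem 3.* By Proposition 1 and (4), $c_n=\kappa_n$ is nondecreasing and lies in $[1,2]$. Letting $a\to1$ in Theorem 4 gives $c_4\ge2$, $c_2\ge2\cos(\pi/4)=\sqrt2$ and $c_3\ge2\cos(\pi/5)=(1+\sqrt5)/2$. The upper bounds for $n\le3$ follow from $\kappa_n\le\mathsf C_n$ and Lemma 3. ∎
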